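# Smooth Streaming with Variable Frame Sizes: The Value of Buffer Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the streaming model of Bhimaraju, Zacharias and Chatterjee, a frame larger than the buffered data causes a pause and is dropped. If all frames have one size, the frequency of pause depends only on the mean service rate, and a base station that knows the stream statistics needs no buffer feedback. We ask what feedback is worth when sizes vary. For i.i.d. frame requests and divisible channel time, we show that constant-rate service without feedback plays at least a fraction $e/(e+1)\approx0.731$ of the frames that a clairvoyant scheduler can play at the same mean rate. In the worst case over size distributions, no causal policy with a vanishing feedback rate does better. Constant-rate service matches the clairvoyant scheduler when its rate is multiplied by $1+1/\sqrt2$, and no smaller factor always suffices for it. We determine its exact worst-case guarantee at every factor in between. With $m$ independently fading channels and $O(m)$ users, the guarantees hold up to an error exponentially small in $m$.

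## I. Introduction

A base station (BS) does not normally see the media player buffers of the users it serves. Bhimaraju, Zacharias and Chatterjee [1] showed that this need not matter. Their schedulers nearly minimize the long-run cost of buffering pauses in an overloaded cell, using either no buffer feedback or feedback at a vanishing rate. The reason is their Lemma 1: a user's frequency of pause is determined by its mean service rate.

The model of [1] allows frames of different sizes, as video encoders produce, but its analysis fixes a single size. Without that restriction the lemma fails. The player takes any frame that fits, so a well-filled buffer may be spent on one large frame when it could have covered several small ones. A BS that sees the buffer can hold it at the right level. A BS that does not see it can only choose when to send. This raises our question: *when frame sizes vary, how much is lost without buffer feedback, and how much extra spectrum makes up for it?*

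For i.i.d. requests, both quantities have bounds that do not depend on the spread of the sizes. The worst-case fraction of playable frames lost by the best feedback-free policy is exactly $1/(e+1)$, and infrequent feedback does not reduce it. Constant-rate service, which we call *pacing*, attains this bound. The extra capacity that pacing needs to remove the loss is exactly $1/\sqrt2\approx70.7\%$ in the worst case.

### A. Related literature

Hou and Hsieh [2] and Singh and Kumar [3] schedule streams with periodic playback using buffer states. Bhimaraju, Chatterjee and Varshney [4] extend the concave-cost formulation of [1], charging for the average volume of unmet demand. Variable bit rates appear in the starvation analysis of Xu et al. [5] and in the client-side rate adaptation of Huang et al. [6].

Our benchmark is the classical bound for selecting many items under a sum constraint, due to Coffman, Flatto and Weber [7] and Bruss and Robertson [8]; see also Steele [9]. Small regret is attainable in this selection problem [10], and there are versions with a replenished budget [11]. Kessel et al. [12] prove constant-factor guarantees for a seller with a random supply of perishable goods.

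Our setting differs from these works in three ways.

- In [1] and [4], the long-run cost is a function of mean rates. Here it also depends on the timing of service.
- In [7]–[12], the decision maker sees each request and may refuse it. Here every request that fits is accepted, and a BS without feedback sees neither the requests nor the stock.
- Under pacing, the buffer is a token bucket of unlimited depth, a relative of the queues with complete rejection in [13]. We seek a guarantee valid for every size distribution, and we know of no earlier constant-factor guarantee for this recursion.

Sec. II gives the model and the benchmark. Sec. III treats service without feedback, Sec. IV treats infrequent feedback, and Sec. V concludes. The longer proofs are in the appendices.

## II. System Model and Objective

A BS serves $n$ users over $m$ channels in epochs $t=1,2,\ldots$. One unit of data is what a channel carries in an epoch at its highest rate. Channel $j$ can carry $h_{i,j}(t)\in[0,1]$ units to user $i$, and it is *ON* for that user if $h_{i,j}(t)=1$. Within an epoch, a channel's time may be divided arbitrarily among users. This idealizes the division of an epoch into slots in [1].

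Let $F_i(t)\in\{0,1\}$ indicate that user $i$ requests a frame, and let $D_i(t)$ be its size. If the BS delivers $S_i(t)$ units, the buffer evolves as in [1]:

$$Y_i(t)=Q_i(t)+S_i(t),\qquad Q_i(t+1)=Y_i(t)-F_i(t)D_i(t)\,\mathbf 1\big(D_i(t)\le Y_i(t)\big),\tag{1}$$

with $Q_i(1)=0$. A requested frame is *played* if $D_i(t)\le Y_i(t)$. Otherwise there is a *pause*, the buffer is untouched, and the next request is for a new frame.

After each epoch, a user either stays silent or sends a *report*. A report may have any length, and its timing and content may depend on the user's whole past. A *causal* policy may use all distributions, past reports, current and past channel states, and independent randomization. It learns about realized requests only through reports. A *clairvoyant* policy knows all requests and channel states in advance.

Let $N_i(T)$, $C_i(T)$ and $R_i(T)$ be the frames played, the data delivered and the reports sent in the first $T$ epochs. The play rate, service rate and feedback rate are

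$$\eta_i=\liminf_{T\to\infty}\frac{\mathbf E N_i(T)}T,\qquad \bar s_i=\limsup_{T\to\infty}\frac{\mathbf E C_i(T)}T,\qquad \phi_i=\limsup_{T\to\infty}\frac{\mathbf E R_i(T)}T.$$

With $p_i=\mathbf P(F_i(t)=1)$, the frequency of pause is $\kappa_i=p_i-\eta_i$. The objective is to minimize $V^{n,m}=\sum_iV_i(\kappa_i)$.

### A. Assumptions

**A1:** Each $V_i$ is non-decreasing and $G$-Lipschitz. This includes the concave costs in assumption A1 of [1].

**A2:** The $h_{i,j}(t)$ are mutually independent and independent of the requests, with $\mathbf P(h_{i,j}(t)=1)\ge\bar h>0$. Also, $n=O(m)$.

**A3:** The requests $(F_i(t),D_i(t))$ are independent across users and i.i.d. over time, with $p_i>0$. The size of a requested frame is distributed as a variable $D_i$ with finite support in $(0,D_{\max}]$.

The constants $G$, $\bar h$ and $D_{\max}$ do not depend on $m$. Neither does $\gamma>1$, which may differ between statements. In statements about a *single stream*, we drop the index $i$ and allow the BS to deliver any amount in any epoch.

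### B. A benchmark

Suppose a fraction $\theta(d)$ of the frames of size $d$ is played. The best choice of $\theta$ at service rate $\alpha$ gives the play rate

$$\Lambda_i(\alpha)=\max\big\{p_i\mathbf E\,\theta(D_i):\ 0\le\theta\le1,\ \ p_i\mathbf E[D_i\theta(D_i)]\le\alpha\big\}.\tag2$$

This function is continuous and non-decreasing, and it equals $p_i$ for $\alpha\ge p_i\mathbf ED_i$. We may therefore restrict to $\alpha\le D_{\max}$. The next lemma is the Bruss–Robertson bound [8], [9] in our notation.

**Lemma 1.** *Under A3, every policy, even a clairvoyant one, satisfies $\mathbf EN_i(T)\le T\Lambda_i(\mathbf EC_i(T)/T)$.*

For a total capacity $\mu$, define

$$\bar V(\mu)=\min\Big\{\sum_iV_i\big(p_i-\Lambda_i(\alpha_i)\big):\ \alpha_i\ge0,\ \sum_i\alpha_i\le\mu\Big\}.\tag3$$

With a single frame size, $\bar V(m)$ is the benchmark of [1].

Feedback makes (2) attainable. An optimal $\theta$ takes the smallest frames first, so $\theta(d)=\mathbf P(L\ge d)$ for a random level $L\in[0,D_{\max}]$ with at most two values. For a single stream, draw $L$ once, let the user report each frame it plays, and refill the buffer to $L$ in every epoch. Then $\eta=\Lambda(\alpha)$ and $\bar s\le\alpha$. This extends to the whole cell.

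**Theorem 1.** *Under A1–A3, every policy has $V^{n,m}\ge\bar V(m)$. For fixed $\delta\in(0,1)$ and all large $m$, a causal policy using one report per played frame has $V^{n,m}\le\bar V((1-\delta)m)+\gamma^{-m}$.*

The scheduler of [1] grants ON channels for whole epochs. That suits the frame size assumed there, but it can lose an unbounded factor when sizes vary. This is why we divide channel time.

**Proposition 1.** *Let $K\ge2$ be an integer and $0<\varepsilon<1/K$. Consider a single stream with $p=1$ and i.i.d. sizes, equal to $1/K$ with probability $\varepsilon$ and to $1$ otherwise. Every causal policy with integer $S(t)$ and $\bar s\le\varepsilon/K$ has*

$$\eta\le\frac{\Lambda(\varepsilon/K)}{K(1-K\varepsilon)}.$$

*Proof.* Number the small frames that are played. Those numbered $1,K+1,2K+1,\ldots$ are played when $Y(t)$ is a positive integer. Every such epoch yields a play, and its frame is small with conditional probability $\varepsilon$. So at most $K\varepsilon\,\mathbf EN(T)$ small frames are played in expectation. At most $C(T)$ large frames are played. Hence $(1-K\varepsilon)\eta\le\varepsilon/K$, while $\Lambda(\varepsilon/K)=\varepsilon$. ∎

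## III. No Feedback: Pacing and Extra Spectrum

### A. The exact guarantee for a single stream

*Pacing at rate $a$* sets $S(t)=a$ in every epoch. We compare pacing at rate $\beta\alpha$, where $\beta\ge1$, with the best policy at rate $\alpha$. Let $W$ be the continuous function given by

$$W(y)=y\quad(0\le y\le1),\qquad W'(y)=1+\frac{W(y)-W(y-1)}\beta\quad(y\ge1).\tag4$$

Throughout, primes denote right derivatives. Put

$$c(\beta)=\min\Big\{1,\ \inf_{K>1}\beta\Big(1-\frac{K-1}{W(K)}\Big)\Big\}.\tag5$$

**Theorem 2.** *Let $\beta\ge1$.*

*(a) For every single stream satisfying A3, every $\alpha>0$ and every $T$, pacing at rate $\beta\alpha$ gives*

$$\mathbf EN(T)\ge c(\beta)\Lambda(\alpha)T-1.$$

*(b) The constant $c(\beta)$ cannot be increased, even for streams with at most two frame sizes.*

*(c) We have $c(1)=e/(e+1)$. Moreover, $c(\beta)=1$ if and only if $\beta\ge1+1/\sqrt2$.*

The proof assigns a value $u(y)$, measured in frames, to a buffer holding $y$ units. If $0\le u\le1$, playing a frame gains one frame and destroys at most one frame's worth of stored value. The large frames that the benchmark omits can then do no harm. What remains is to earn enough from the frames that the benchmark plays. In the next lemma, $X$ is the rescaled size of such a frame.

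**Lemma 2.** *Let $\beta\ge1$, and let $X>0$ be a random variable with $\mathbf EX\le1$. There is a continuous, concave, non-decreasing function $u:[0,\infty)\to[0,1]$ with $u(0)=0$ such that, for all $y\ge0$,*

$$\beta u'(y)+\mathbf E\big[\big(1-u(y)+u(y-X)\big)\mathbf 1(X\le y)\big]\ge c(\beta).\tag6$$

We construct $u$ by solving (6) with equality until the slope ceases to be positive. The main step is to show that the solution stays at most $1$ for every law of $X$. We prove that it is dominated pointwise by the solution for $X\equiv1$, which (4) gives explicitly.

**Remark 1.** Independence cannot be weakened to stationarity and ergodicity. Take $p=1$ and repeat, with a uniformly random phase, $k^3$ frames of size $k^2$ followed by $k^2$ frames of size $k$. At rate $1$, a clairvoyant policy plays all $k^2$ small frames in each period. Under pacing at a fixed rate $\beta<k$, we always have $Q(t)<k^2$. So each period yields at most $1+\beta k$ large frames and $(1+\beta)k$ small ones. The ratio tends to $0$ as $k\to\infty$.

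### B. Channel allocation under fading

With many channels, the BS can pace all users simultaneously in almost every epoch.

**Algorithm 1: PACE**

*Input:* $\beta\ge1$ and rates $\alpha_i\in[0,D_{\max}]$ with $\beta\sum_i\alpha_i\le m$.

In each epoch:

1. Join each user to the channels that are ON for it.
2. Find a maximum flow in which user $i$ takes at most $\beta\alpha_i$ and each channel supplies at most $1$.
3. Divide each channel's time according to this flow.

**Theorem 3.** *Under A1–A3, for fixed $\beta\ge1$ and all large $m$, PACE gives $\eta_i\ge c(\beta)\Lambda_i(\alpha_i)-\gamma^{-m}$ for every user. In particular:*

*(a) If any policy, even a clairvoyant one, attains play rates $\eta_i'$ on the $m$ channels, then PACE with $\beta=1$ and suitable rates attains $\eta_i\ge\frac e{e+1}\eta_i'-\gamma^{-m}$ for all $i$.*

*(b) With $\beta=1+1/\sqrt2$ and rates that attain $\bar V(m/\beta)$, PACE has*

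$$V^{n,m}\le\bar V\big((2-\sqrt2)m\big)+\gamma^{-m}.$$

Thus, up to $\gamma^{-m}$, a BS without feedback does as well as a clairvoyant BS with about $58.6\%$ of the channels, for all costs allowed by A1.

Suitable rates can be computed despite the non-convexity of (3). Rounding an optimal solution up to multiples of $\delta\mu/n$ adds at most $\delta\mu$ to its total. So the standard knapsack dynamic program finds rates of total at most $(1+\delta)\mu$ and objective at most $\bar V(\mu)$ in $O(n^3/\delta^2)$ steps.

## IV. Infrequent Feedback

The learning scheme of [1] uses $O(\log T)$ reports per user. One might hope that a few well-timed reports, or an uneven service pattern, would improve on the constant $e/(e+1)$. The next theorem rules out both.

**Theorem 4.** *Let $\beta\ge1$ and $0<\varepsilon<1$. Consider a single stream with $p=1$ and i.i.d. sizes, equal to $1$ with probability $\varepsilon$ and to $2$ otherwise, so that $\Lambda(\varepsilon)=\varepsilon$. Every causal policy with $\bar s\le\beta\varepsilon$ satisfies*

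$$\eta\le\Big(\frac\beta{1+e^{-1/\beta}}+\big(\beta+\tfrac32\big)\varepsilon\Big)\Lambda(\varepsilon)+\phi.\tag7$$

The proof follows the BS's belief about the parity of the buffer. Delivering a unit flips the parity, and so does playing a small frame. The BS wants the parity to be odd, but it does not observe flips of the second kind.

Each report adds only one frame to the bound (7), whatever its length. For $\beta=1$ and small $\varepsilon$, reaching the benchmark therefore takes at least $1/(e+1)-O(\varepsilon)$ reports per played frame. By Sec. II-B, one report per played frame suffices. Letting $\varepsilon\to0$ and using Theorem 2 gives the exact value of feedback.

**Corollary 1.** *Over single streams satisfying A3 and rates $\alpha>0$,*

$$\inf_{\text{stream},\,\alpha}\ \ \sup_{\text{causal},\ \phi=0,\ \bar s\le\alpha}\ \frac\eta{\Lambda(\alpha)}=\frac e{e+1}.$$

*The same holds if reports are forbidden altogether.*

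Extra spectrum is also unavoidable in a large cell.

**Proposition 2.** *Fix $1\le\beta\le1.517$. There are $\delta>0$ and systems satisfying A1–A3, one for each $m$, in which every causal policy with all $\phi_i=0$ has $V^{n,m}\ge\bar V(m/\beta)+\delta m$. These systems have linear costs and no fading.*

## V. Conclusion

With variable frame sizes, buffer feedback changes the long-run frequency of pause. For i.i.d. requests it can multiply the play rate by up to $1+1/e$, and by no more. Pacing compensates for its absence with a factor $1+1/\sqrt2$ in capacity. These are worst-case constants, approached by streams in which small frames are rare and most frames pause.

The factor $1+1/\sqrt2$ is exact for pacing. We have not determined the corresponding factor for the best policy with vanishing feedback. Our results place it between $1.517$ and $1.708$.

## Appendix A: Proofs of Lemma 1 and Theorem 1

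For Lemma 1, let $\theta(d)$ be the probability that a frame is played in epoch $t$, given that one of size $d$ is requested then, averaged over $t\le T$. Then $\mathbf EN_i(T)=Tp_i\mathbf E\theta(D_i)$. The expected data consumed is $Tp_i\mathbf E[D_i\theta(D_i)]$, which is at most $\mathbf EC_i(T)$. The lemma follows from (2). ∎

We next need a fractional version of the matching lemmas in [14] and [1]. Like them, it rests on Hall's condition.

**Lemma 3.** *Assume A2 and fix $a_{\max}>0$. Let demands $a_i\in[0,a_{\max}]$ with $\sum_ia_i\le m$ be chosen independently of the current channel states. For large $m$, all demands can be met on ON channels with probability at least $1-\gamma^{-m}$.*

*Proof.* Condition on the demands. Except with probability at most $ne^{-\bar hm/8}$, every user has at least $\bar hm/2$ ON channels. Suppose this holds but the demands cannot be met. By the max-flow min-cut theorem, some set of users has total demand exceeding the number of channels that are ON for at least one of them. Let $J$ be the set of remaining channels, and let $k=|J|$. Then $k\ge1$ and

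$$Z_J:=\sum_ia_i\mathbf 1(\text{no channel in }J\text{ is ON for }i)>\max\{m-k,\ \bar hm/2\}.$$

For fixed $J$, the terms of $Z_J$ are independent and $\mathbf EZ_J\le(1-\bar h)^km$. The Chernoff bound gives

$$\mathbf P(Z_J\ge\bar hm/2)\le\big(2e(1-\bar h)^k/\bar h\big)^{\bar hm/(2a_{\max})}.$$

This is at most $4^{-m}$ once $k\ge k_0$, for a constant $k_0$. All such sets together contribute at most $2^{-m}$.

If $1\le k<k_0$ and $m\ge2k_0/\bar h$, then $Z_J>m-k$ implies $Z_J-\mathbf EZ_J>\bar hm/2$. Since $\sum_ia_i^2\le a_{\max}m$, Hoeffding's inequality bounds the probability of this by $e^{-\bar h^2m/(2a_{\max})}$. There are at most $m^{k_0}$ such sets. ∎

*Lower bound in Theorem 1.* Choose a subsequence of horizons along which every $\mathbf EC_i(T)/T$ converges, say to $\alpha_i$. Then $\sum_i\alpha_i\le m$, and Lemma 1 gives $\eta_i\le\Lambda_i(\alpha_i)$. As each $V_i$ is non-decreasing, $V^{n,m}\ge\bar V(m)$.

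*Upper bound in Theorem 1.* Take rates $\alpha_i$ attaining $\bar V((1-\delta)m)$, and draw the corresponding levels $L_i$ independently. The reports tell the BS the deficits $\Delta_i(t)=L_i-Q_i(t)$. Let $\Delta(t)$ be their sum. The BS sets demands $\Delta_i(t)\min\{1,m/\Delta(t)\}$ and delivers them if possible; otherwise it sends nothing. Thus $Y_i(t)\le L_i$, and the data consumed in epoch $t$ is at most

$$U(t)=\sum_iF_i(t)D_i(t)\mathbf 1(D_i(t)\le L_i).$$

This is a sum of $O(m)$ bounded independent terms with total mean at most $(1-\delta)m$.

Call an epoch *good* if its demands are delivered and $U(t)\le(1-\delta/2)m$. By Lemma 3 and Hoeffding's inequality, an epoch fails to be good with exponentially small probability. In a good epoch,

$$\Delta(t+1)\le\max\{m,\ \Delta(t)-\delta m/2\}.$$

Since $\Delta(t)\le nD_{\max}$, any $\lceil2nD_{\max}/(\delta m)\rceil=O(1)$ consecutive good epochs bring the total deficit to at most $m$. If the next epoch is also good, then $Y_i=L_i$ in it for all $i$. A union bound gives $\eta_i\ge\Lambda_i(\alpha_i)-\gamma^{-m}$. Apply A1 and absorb the factor $nG$ by decreasing $\gamma$. ∎

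## Appendix B: Proof of Lemma 2

Write $c=c(\beta)$, $r=1-c$, $\rho=1/\beta$ and $\tau(y)=\mathbf P(X>y)$.

First, $W$ is convex. Its slope is $1$ on $[0,1)$ and jumps to $1+\rho$ at $1$. Suppose $W'$ is non-decreasing on $[0,j]$ for an integer $j\ge1$. On $[j,j+1)$,

$$W''(y)=\rho\big(W'(y)-W'(y-1)\big)\ge\rho\big(W'(y)-W'(j)\big).$$

This forces $W'\ge W'(j)$ there, and hence $W''\ge0$, completing the induction. In particular $W(y)\ge(1+\rho)(y-1)$. By (5), $c\ge1/(1+\rho)$, that is, $c\rho\ge r$.

**Step 1: construction.** Let $g$ solve the linear Volterra equation

$$\beta g(y)=\tau(y)-r+\int_0^yg(z)\big[\tau(y-z)-\tau(y)\big]\,dz.\tag8$$

The kernel takes values in $[0,1]$, so Picard iteration gives a unique locally bounded solution. Put $v(y)=\int_0^yg$, and define

$$\Gamma_y(x)=\begin{cases}v(y)-v(y-x),&x\le y,\\1,&x>y.\end{cases}$$

Equation (8) has the equivalent forms

$$\beta g(y)=\mathbf E\Gamma_y(X)-r=\tau(y)\big(1-v(y)\big)-r+(g*\tau)(y).\tag9$$

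The convolution is continuous, so $g$ is right-continuous. Integrating the last form gives

$$\beta v(y)+ry=\int_0^y\tau(x)\big[v(y-x)+1-v(x)\big]\,dx.\tag{10}$$

Let $y_0=\inf\{y:g(y)\le0\}\in(0,\infty]$, and set $u(y)=v(\min\{y,y_0\})$. This function is non-decreasing and $u(0)=0$.

**Step 2: it suffices to prove $v\le1$ on $[0,y_0)$.** Assume this bound. Fix $\delta>0$ and let $y+\delta<y_0$. For $x>y$ we have $\Gamma_{y+\delta}(x)\le1=\Gamma_y(x)$. For $x\le y$,

$$\Gamma_{y+\delta}(x)-\Gamma_y(x)=\int_{y-x}^y\big(g(z+\delta)-g(z)\big)\,dz.$$

Therefore

$$\beta\big(g(y+\delta)-g(y)\big)\le\int_0^y\big(g(z+\delta)-g(z)\big)^+dz.$$

By Grönwall's inequality, $g(y+\delta)\le g(y)$. So $u$ is concave.

For $y<y_0$, (9) is (6) with equality. For $y\ge y_0$, we have $u'(y)=0$. The integrand of the expectation in (6) is non-negative and, by concavity, non-decreasing in $y$. So the expectation is at least its value at $y_0$, which is

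$$1-\mathbf E\Gamma_{y_0}(X)=c-\beta g(y_0)\ge c.$$

Thus (6) holds everywhere.

**Step 3: the case $X\equiv1$.** Denote the objects of Step 1 in this case by $g_*,v_*,y_*,u_*$. Equation (9) becomes $\beta g_*(y)=c$ for $y<1$, and $\beta g_*(y)=v_*(y)-v_*(y-1)-r$ for $y\ge1$. Substituting (4) shows that the solution is

$$v_*(y)=y-(1-c\rho)W(y).\tag{11}$$

By (5), $v_*\le1$ everywhere. By Step 2, $u_*$ is concave.

The function $g_*$ is positive on $[0,1)$ and continuous on $[1,\infty)$, with $\beta g_*(1)=c\rho-r\ge0$. Hence $y_*\ge1$ and

$$u_*(y)-u_*(y-1)\ge r\quad\text{for }1\le y\le y_*,\quad\text{with equality at }y_*\text{ if }y_*<\infty.\tag{12}$$

Let $b=c\rho+r\le1$ and $I(y)=\int_0^{\min\{y,1\}}(1-bz)\,dz$. Since $v_*(x)=c\rho x$ on $[0,1]$, equation (10) reads

$$\beta u_*(y)+ry=\int_0^{\min\{y,1\}}\big[u_*(y-x)+rx\big]\,dx+I(y)\qquad(y\le y_*).\tag{13}$$

**Step 4: an integral inequality for $v$.** Return to general $X$, and let $s(x)=\int_0^x\tau$. Since $\mathbf EX\le1$, we have $s(x)\le\min\{x,1\}$. On $[0,y_0)$ the integral in (8) is non-negative, so

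$$\beta v(x)\ge s(x)-rx=c\,s(x)-r\big(x-s(x)\big).$$

As $\rho\le1$, it follows that

$$v(x)\ge c\rho\,s(x)-r\big(x-s(x)\big)=b\,s(x)-rx.$$

Also,

$$\int_0^y\tau(x)\big(1-b\,s(x)\big)dx=\int_0^{s(y)}(1-bz)\,dz\le I(y).$$

Inserting both bounds in (10) yields

$$\beta v(y)+ry\le\int_0^y\tau(x)\big[v(y-x)+rx\big]\,dx+I(y)\qquad(y<y_0).\tag{14}$$

**Step 5: the reverse inequality for $u_*$.** We claim that, with the same $\tau$,

$$\beta u_*(y)+ry\ge\int_0^y\tau(x)\big[u_*(y-x)+rx\big]\,dx+I(y)\qquad(y\ge0).\tag{15}$$

Fix $y$. The function $k(x)=u_*(y-x)+rx$ is non-negative and concave on $[0,y]$. If $y\le1$, then (15) follows from (13) and $\tau\le1$.

Let $y>1$ and $d=(y-y_*)^+$, so that $[d,d+1]\subseteq[0,y]$. By (12), $k(d)\ge k(d+1)$, with equality if $d>0$. Concavity then gives $k\ge k(d+1)$ on $[d,d+1]$ and $k\le k(d+1)$ on the rest of $[0,y]$. Since $0\le\tau\le1$ and $\int_0^\infty\tau\le1$, the usual bathtub argument gives

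$$\int_0^y\tau k\ \le\ k(d+1)+\int_0^y\big(k(x)-k(d+1)\big)^+dx\ =\ \int_d^{d+1}k.$$

Applying (13) at $y-d$, where $I(y-d)=I(y)$, we get

$$\int_d^{d+1}k+I(y)=rd+\beta u_*(y-d)+r(y-d)=\beta u_*(y)+ry.$$

This proves (15).

**Step 6: comparison.** Subtracting (15) from (14) gives

$$\beta\big(v(y)-u_*(y)\big)\le\int_0^y\big(v(z)-u_*(z)\big)^+dz\qquad(y<y_0).$$

By Grönwall's inequality, $v\le u_*\le1$ on $[0,y_0)$. Step 2 completes the proof. ∎

## Appendix C: Proofs of Theorems 2 and 3

*Theorem 2(a).* Let $\theta$ attain $\lambda=\Lambda(\alpha)>0$, and define $X$ by

$$\mathbf P(X=d)=p\,\theta(d)\mathbf P(D=d)/\lambda.$$

Measure data in units of $\alpha/\lambda$. Then $\mathbf EX\le1$ and the pacing rate is $\beta\lambda$. Take $u$ from Lemma 2, and set

$$\xi_t=u(Q(t+1))-u(Q(t))+\mathbf 1(\text{a frame is played at }t).$$

Given the past, and writing $Y=Y(t)$, the mean of $\xi_t$ is

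$$u(Y)-u(Y-\beta\lambda)+p\,\mathbf E_D\big[\big(1-u(Y)+u(Y-D)\big)\mathbf 1(D\le Y)\big].\tag{16}$$

By concavity, the first difference is at least $\beta\lambda u'(Y)$. The integrand is non-negative, so multiplying it by $\theta(D)$ can only decrease the expectation. By (6), expression (16) is therefore at least $c(\beta)\lambda$. Sum over $t\le T$ and use $0\le u\le1$.

*Theorem 2(b).* A stream with one frame size and $\alpha=pD$ shows that the constant cannot exceed $1$. Now fix $K>1$, and let

$$c_K=\beta\Big(1-\frac{K-1}{W(K)}\Big),\qquad f(y)=y-(1-c_K\rho)W(y),$$

where $\rho=1/\beta$. Then $f(0)=0$ and $f(K)=1$. By (4),

$$\beta f'(y)+\mathbf 1(y\ge1)\big(1-f(y)+f(y-1)\big)=c_K.\tag{17}$$

Take $p=1$, with size $1$ with probability $\varepsilon$ and size $K$ otherwise. Then $\Lambda(\varepsilon)=\varepsilon$. Pace at rate $\beta\varepsilon<\min\{1,K-1\}$. A play leaves $Q(t+1)<Q(t)$, and a pause requires $Y(t)<K$. So $Q(t)<K$ always.

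Define $\xi_t$ with $f$ in place of $u$. We bound its conditional mean in three cases, with constants depending only on $\beta$ and $K$.

- If $Y(t)\ge K$, then $Q(t)=K-O(\varepsilon)$. With probability $1-\varepsilon$, a large frame is played and $Q(t+1)=O(\varepsilon)$. Since $f(K)-f(0)=1$, the mean is $O(\varepsilon)$.
- If $Q(t)<1\le Y(t)$, a frame is played with probability $\varepsilon$, and the mean is again $O(\varepsilon)$.
- Otherwise $[Q(t),Y(t)]$ lies in $[0,1)$ or in $[1,K)$, on each of which $f'$ is Lipschitz. By (17), the mean is $\varepsilon c_K+O(\varepsilon^2)$.

Every epoch of the first kind has a play, and there is a play between successive upcrossings of level $1$. So the first two cases occur at most $2N(T)+1\le2\beta\varepsilon T+1$ times. Summing over $t$ gives $\eta\le\varepsilon c_K+O(\varepsilon^2)$. Divide by $\Lambda(\varepsilon)$, let $\varepsilon\to0$, and take the infimum over $K$.

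*Theorem 2(c).* For $\beta=1$, we have $W(y)=y-1+e^{y-1}$ on $[1,2]$, so $W(2)=W'(2)=1+e$. Convexity gives $W(K)\ge(1+e)(K-1)$, with equality at $K=2$. Hence $c(1)=e/(e+1)$.

For $\beta>1$, put $f(y)=y-(1-\rho)W(y)$. By (5), $c(\beta)=1$ exactly when $f\le1$ everywhere. Convexity and (4) give $W'\le1+\rho W'$, so $f$ is non-decreasing. As in (11), $f'$ solves (8) with $X\equiv1$ and $r=0$. So (10) gives

$$\beta f(y)=\int_{y-1}^yf+1-\frac\rho2\qquad(y\ge1).$$

Monotonicity implies $(\beta-1)f(y)\le1-\rho/2$. Thus $f$ has a finite limit, and the same identity shows that this limit is $(1-\rho/2)/(\beta-1)$. It is at most $1$ exactly when $2\beta^2-4\beta+1\ge0$, that is, when $\beta\ge1+1/\sqrt2$. ∎

*Theorem 3.* By Lemma 3, in each epoch every user receives $\beta\alpha_i$ with probability at least $1-\gamma^{-m}$. This event is independent of the past and of the current requests. For a user with $\alpha_i>0$, the mean of $\xi_t$ on this event is at least $c(\beta)\Lambda_i(\alpha_i)$, as in (16). Off the event we still have $\xi_t\ge0$, because $u$ is non-decreasing with values in $[0,1]$. Summing over $t$ proves the bound on $\eta_i$.

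For (a), the lower-bound argument in Appendix A supplies rates with $\sum_i\alpha_i\le m$ and $\eta_i'\le\Lambda_i(\alpha_i)$. For (b), use $c(\beta)=1$, $1/\beta=2-\sqrt2$ and A1, and absorb the factor $nG$ by decreasing $\gamma$. ∎

## Appendix D: Proofs of Theorem 4 and Proposition 2

**A potential on beliefs.** Set

$$\rho=\frac1\beta,\qquad \ell=\frac1{1+e^\rho},\qquad A=2\ell(1-\ell),\qquad B=1-2\ell-A\rho.$$

Define $\Psi(q)=q-A\ln q$ on $[\ell,1]$, and $\Psi(q)=\Psi(1-q)-B$ on $[0,\ell)$. The two pieces agree at $\ell$ in value and in slope, the slope being $2\ell-1$. We have $|\Psi'|\le1$, and $\Psi'$ is Lipschitz with constant $A/\ell^2=2e^\rho<6$. Moreover, for all $q\in[0,1]$,

$$|\Psi(1-q)-\Psi(q)|\le B,\qquad q-q\Psi'(q)\le A.\tag{18}$$

For the first inequality, the difference $\Psi(1-q)-\Psi(q)$ has derivative $-2+A/(q(1-q))\le0$ on $[\ell,1-\ell]$. It runs from $B$ to $-B$ there, and it equals $\pm B$ outside. The second inequality is an equality on $[\ell,1]$. For $q<\ell$ it reduces to $2q(1-q)\le A$.

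**Evolution of the belief.** Let $\mathcal G_t$ be the information available when $S(t)$ is chosen, with all of the BS's randomization included from the start. Conditionally on $\mathcal G_t$, define

- $q_t$, the probability that $\lfloor Q(t)\rfloor$ is odd;
- $x_t$, the probability that $\lfloor Y(t)\rfloor$ is odd;
- $w_t$, the probability that $\lfloor Y(t)\rfloor$ is even and positive;
- $z_t$, the probability that $\lfloor Q(t+1)\rfloor$ is odd.

*Service.* Frame sizes are integers, so

$$J_t:=\lfloor Y(t)\rfloor-\lfloor Q(t)\rfloor=\lfloor C(t)\rfloor-\lfloor C(t-1)\rfloor,$$

which is $\mathcal G_t$-measurable. Thus $x_t$ equals $q_t$ if $J_t$ is even and $1-q_t$ if $J_t$ is odd. By (18),

$$\Psi(x_t)-\Psi(q_t)\le BJ_t.$$

*Playback.* A small frame is played with conditional probability $\varepsilon(x_t+w_t)$, and only such a play changes the parity. So $z_t=x_t-\varepsilon x_t+\varepsilon w_t$. Taylor's theorem and (18) give

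$$\Psi(z_t)-\Psi(x_t)\le\varepsilon(A-x_t)+\varepsilon w_t+3\varepsilon^2.$$

*Report.* Let $\pi_t$ be the conditional probability of a report after epoch $t$. The report event contributes at most $\pi_t$ to $\mathbf E[\,|q_{t+1}-z_t|\mid\mathcal G_t]$. On the silence event, $q_{t+1}$ takes a single $\mathcal G_t$-measurable value. Since $\mathbf E[q_{t+1}\mid\mathcal G_t]=z_t$, silence also contributes at most $\pi_t$. Hence

$$\mathbf E[\Psi(q_{t+1})-\Psi(z_t)\mid\mathcal G_t]\le2\pi_t.$$

**Summation.** Let $M(T)$ be the number of small frames played, so that $\mathbf EM(T)=\varepsilon\sum_{t\le T}\mathbf E(x_t+w_t)$. We have $\sum_{t\le T}J_t\le C(T)$. Every epoch with $Y(t)\ge2$ has a play, so $\sum_{t\le T}\mathbf Ew_t\le\mathbf EN(T)\le\mathbf EC(T)$. Also, $\Psi$ varies by at most $1$ on $[0,1]$. Adding the three estimates over $t\le T$ gives

$$\mathbf EM(T)\le(B+2\varepsilon)\mathbf EC(T)+(A\varepsilon+3\varepsilon^2)T+2\,\mathbf ER(T)+1.$$

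The data consumed is $2N(T)-M(T)$, which is at most $C(T)$. Therefore

$$2\,\mathbf EN(T)\le(1+B+2\varepsilon)\mathbf EC(T)+(A\varepsilon+3\varepsilon^2)T+2\,\mathbf ER(T)+1.\tag{19}$$

Finally,

$$(1+B)\beta+A=2\beta(1-\ell)=\frac{2\beta}{1+e^{-1/\beta}}.$$

Divide (19) by $2T$, let $T\to\infty$, and use $\bar s\le\beta\varepsilon$. This proves Theorem 4. ∎

*Proposition 2.* The function $\beta-1-e^{-1/\beta}$ is increasing on $[1,\infty)$ and negative at $1.517$. So we can choose a small $\varepsilon$ such that $1/(\beta\varepsilon)$ is an integer and the factor in parentheses in (7) equals $1-\delta'$ with $\delta'>0$.

Take $n=m/(\beta\varepsilon)$ independent copies of the stream in Theorem 4, with $V_i(x)=x$ and all channels always ON. The rates $\alpha_i=\varepsilon$ show that $\bar V(m/\beta)\le n(1-\varepsilon)$.

Inequality (19) holds for each user, because the other users' requests can be counted as independent randomization available to the BS. Sum it over users, and use $\sum_iC_i(T)\le mT=n\beta\varepsilon T$ and $\phi_i=0$. This gives $\sum_i\eta_i\le(1-\delta')n\varepsilon$. Hence

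$$V^{n,m}=n-\sum_i\eta_i\ \ge\ \bar V(m/\beta)+\delta'm/\beta.\qquad∎$$
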